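\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{enumerate}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Sh}{\mathsf{S}_h}
\newcommand{\one}{\mathbf{1}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

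\begin{document}

\title[Convexity Estimates for Optimal Transport Misfits]{Convexity Estimates for Optimal Transport Misfits:\\ Signed Signals and Noisy Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The use of the quadratic Wasserstein metric $W_2$ in seismic inversion is supported by a theorem of Engquist and Yang: the squared distance between a probability density and a translated and dilated copy of it is strictly convex in the parameters. Seismic signals, however, change sign, and recorded data are not exact copies of a template. We prove curvature estimates that allow for both. They apply to bounded, compactly supported signed waveforms in a convex window, to normalizations close to the positive part, such as softplus with a large parameter, and to warps that are gradients of uniformly convex functions with bounded Hessian. They give strong convexity on nondegenerate finite-dimensional affine families of such warps. In one dimension this holds for arbitrary observed data. In every dimension it holds for continuous waveforms and data that are $W_2$-close to the noise-free data. For $C^2$ waveforms the curvature lost to noise is at most linear in the noise level. Planar examples show that this rate is optimal and that neither the continuity nor the smallness of the noise can be dropped. For pure translations of a continuous waveform in $\R^d$ and any continuous positive scaling, we prove strong convexity for all observed data whenever the constant background carries at most a fraction $1/(d+1)$ of the mass. No larger fraction works for all convex windows.
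\end{abstract}

\maketitle

\section{Introduction}

Full-waveform inversion (FWI) images the subsurface by adjusting a model until its simulated seismograms agree with the recorded ones. The adjustment is made by local optimization, so the outcome depends on the shape of the misfit function. An error in the wave speed mainly delays and stretches the arrivals. The least-squares misfit responds to such changes with many local minima, a difficulty known as cycle skipping.

Engquist and Froese~\cite{EF} proposed to use the quadratic Wasserstein metric $W_2$ instead, and its convexity properties were developed in~\cite{EFY}. The joint form of these properties is due to Engquist and Yang~\cite[Theorem~3.1]{EY}. If $g$ is a compactly supported probability density on $\R^d$ and $f_\Theta$ is its push-forward by
\begin{equation}\label{eq:EY}
 z\longmapsto s+\diag(\lambda_1,\dots,\lambda_d)\,z,\qquad \Theta=(s,\lambda)\in\R^d\times(0,\infty)^d,
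\end{equation}
then $W_2^2(f_\Theta,g)$ is strictly convex in $\Theta$. The proof identifies the optimal map and evaluates the misfit, which is a quadratic polynomial. The same calculation works for gradients of convex functions in place of~\eqref{eq:EY}. In that form it is the convexity along generalized geodesics of Ambrosio, Gigli, and Savar\'e~\cite[Section~9.2]{AGS}.

Two features of real seismograms are outside this calculation. First, the observed signal contains noise and unmodeled events. Second, signals change sign and have to be converted into probability densities on the recording window $\Omega$, usually by
\begin{equation}\label{eq:P}
 P_\sigma f=\frac{\sigma(f)}{\int_\Omega\sigma(f)\,dx}\,\one_\Omega .
\end{equation}
Common choices are the linear scaling $\sigma(r)=r+b$, the exponential scaling $\sigma(r)=e^{br}$, and the softplus scaling
\begin{equation}\label{eq:softplus}
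 \sigma(r)=\frac{\log(1+e^{br})+c}{b},\qquad b>0,\quad c\ge0;
\end{equation}
see~\cite{EY,Qiu,YESH}. Each of them creates a background $\sigma(0)>0$ that stays in place while the signal moves. In the presence of noise or background the deformation is no longer the optimal map, and the misfit is no longer quadratic.

Several partial results are available. Convexity in the translation of a probability density holds for any target~\cite{EFY}, and other finite-dimensional examples are studied in~\cite{ERY}. Mahankali~\cite{Mah} proves convexity in the parameters of some structured velocity models whose traces are time shifts, and also treats signed sources with a small negative part. For softplus, Qiu~\cite{Qiu} notes that convexity is recovered in the limit $b\to\infty$. Strict convexity for all large $b$, with noise-free data, is stated in~\cite[Corollary~4.4]{EY}. The argument given there uses convergence of the Hessians as $b\to\infty$. We show in Remark~\ref{rem:blowup} that they can diverge exponentially, so a different argument is needed. Second variations of $W_2^2$ have recently been studied in~\cite{CDK} under regularity assumptions on the measures. For signed waveforms the limiting density vanishes between its lobes, and we wish to make no regularity assumption on the observed data.

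Our main result, Theorem~\ref{thm:main}, is a lower bound for the curvature of the misfit that covers signed waveforms, inexact data, and nonlinear warps at once. The waveform $g$ is bounded and compactly supported, the warps are gradients of uniformly convex functions with bounded Hessian, and the scaling is within $\varepsilon$ of the positive part in the sense of Assumption~\ref{ass:ramp}. For softplus, $\varepsilon=(\log2+c)/b$. Let $\mu$ be the normalized positive part of $g$, and let the observed data be any probability measure $\nu$ on $\Omega$. Compared with the ideal quadratic misfit, the curvature drops by at most
\[
 O(\varepsilon)\quad\text{if } d=1,\qquad\qquad
 O\bigl(W_2(\mu,\nu)+\sqrt\varepsilon\bigr)\quad\text{if } d\ge1\text{ and } g\in C^2 .
\]
The first bound concerns the trace-by-trace misfit used in practice, and it depends neither on $\nu$ nor on the frequency content of $g$. The second bound has a qualitative version for continuous $g$, which is also uniform for high-frequency wave packets with a fixed envelope. When the drop is small, strong convexity follows on nondegenerate finite-dimensional affine families (Corollary~\ref{cor:finite}). In particular, the statement of~\cite[Corollary~4.4]{EY} is true for continuous waveforms with a nonzero positive part in a convex window, and it survives small noise (Corollary~\ref{cor:softplus}).

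We then examine the limits of these estimates. For translations, Theorem~\ref{thm:shift} treats all continuous positive scalings and gives the threshold $1/(d+1)$ for the background mass, which is the best one valid for all convex windows. In one dimension it gives a necessary and sufficient condition for convexity against all data. Proposition~\ref{prop:sharp} shows in the plane that the linear dependence on $W_2(\mu,\nu)$ is optimal. It also shows that, for a discontinuous density, arbitrarily small noise can destroy the convexity in~\eqref{eq:EY}.

As in~\cite[Theorem~3.1]{EY}, all statements concern deformations of signals. We make no claim about convexity in the coefficients of a wave equation.

\section{Background}

This section fixes the signal model and collects the facts about optimal transport that we use. We identify a density with the measure that it defines and write $r^+=\max(r,0)$.

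\subsection{Signals, warps, and scalings}

The window $\Omega\subset\R^d$ is compact and convex with nonempty interior. We fix a compact set $K\subset\Omega$ and constants $L,M\ge1$. In Section~\ref{sec:main}, the letter $C$ denotes constants that depend only on $\Omega$, $L$, and $M$.

\begin{assumption}[Waveform]\label{ass:g}
The function $g:\R^d\to\R$ is Borel, vanishes outside $K$, and satisfies $|g|\le M$ and $m:=\int g^+\,dz\ge1/M$. We set $\mu=g^+/m$.
\end{assumption}

\begin{definition}[Warps]
The class $\cX$ consists of the maps $X=\nabla\Phi$ with
\[
 \Phi\in C^2(\R^d),\qquad L^{-1}\mathrm{Id}\le D^2\Phi\le L\,\mathrm{Id},\qquad X(K)\subset\Omega .
\]
The synthetic signal for $X\in\cX$ is $f_X=X_\#g$, that is, $f_X(X(z))=g(z)/\det DX(z)$.
\end{definition}

The class $\cX$ is convex and contains the identity. Its elements are $C^1$ diffeomorphisms of $\R^d$, and they and their inverses are $L$-Lipschitz. It contains the maps~\eqref{eq:EY} that have $\lambda_k\in[1/L,L]$ and send $K$ into $\Omega$.

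\begin{assumption}[Scaling]\label{ass:ramp}
The function $\sigma:\R\to[0,\infty)$ is continuous, is $C^2$ on $\R\setminus\{0\}$, and for some $0\le\varepsilon\le(2M|\Omega|)^{-1}$ satisfies
\[
 |\sigma(r)-r^+|\le\varepsilon,\qquad |\sigma(r)-r\sigma'(r)|\le\varepsilon,\qquad r^2|\sigma''(r)|\le\varepsilon\qquad(r\ne0).
\]
\end{assumption}

The observed data is a probability measure $\nu$ on $\Omega$, for instance a normalized noisy record. The objective function is
\begin{equation}\label{eq:I}
 I(X)=W_2^2(P_\sigma f_X,\nu),\qquad X\in\cX .
\end{equation}

\subsection{Optimal transport}

For probability measures $\rho,\nu$ on $\Omega$,
\begin{equation}\label{eq:corr}
 W_2^2(\rho,\nu)=\int|x|^2d\rho+\int|y|^2d\nu-2\,\cC(\rho,\nu),\qquad
 \cC(\rho,\nu)=\max_\pi\int x\cdot y\,d\pi ,
\end{equation}
where $\pi$ ranges over the couplings of $\rho$ and $\nu$. The following facts can be found in~\cite[Chapters~1, 2, and~7]{Vil}. On a compact set of diameter $D$, the metric $W_2$ metrizes weak convergence, and $W_2^2(\rho,\nu)\le D^2\|\rho-\nu\|_{TV}$. A coupling induced by the gradient of a convex function is optimal. Finally, there is a convex function $w$ on $\Omega$ with $\Lip w\le\max_\Omega|x|$ such that
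\begin{equation}\label{eq:dual}
 \cC(\rho,\nu)=\int u\,d\rho+\int w\,d\nu,\qquad u(x)=\max_{y\in\Omega}\,\bigl(x\cdot y-w(y)\bigr).
\end{equation}
We normalize $w$ to vanish at some point of $\Omega$. The function $u$ is convex on $\R^d$. Wherever it is differentiable, and so almost everywhere, the maximizer in~\eqref{eq:dual} is unique and equals $\nabla u(x)$. If $\rho$ has a density, then $\nabla u$ is the optimal map from $\rho$ to $\nu$.

\subsection{Second differences}

The misfit need not be twice differentiable. For a quantity $F_t$ depending on a real parameter $t$, we therefore work with
\[
 \Sh F=\frac{F_h+F_{-h}-2F_0}{h^2},\qquad h>0 .
\]
If $F$ is $C^2$, then $\Sh F$ is the average of $\partial_t^2F$ over $[-h,h]$ with weight $(h-|t|)/h^2$. By a classical criterion of Schwarz, a continuous function on an interval is convex if, at each interior point, these quotients have a nonnegative lower limit as $h\to0$.

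Let $(u,w)$ be as in~\eqref{eq:dual}. For a Lipschitz function $\psi$ on $\Omega$, put
\begin{equation}\label{eq:ut}
 u_t(x)=\max_{y\in\Omega}\,\bigl(x\cdot y-w(y)-t\psi(y)\bigr).
\end{equation}
Let $\rho_t$ be any family of probability measures on $\Omega$ with $\rho_0=\rho$. Then $\cC(\rho_t,\nu)\le\int u_t\,d\rho_t+\int(w+t\psi)\,d\nu$, with equality at $t=0$. The last integral is affine in $t$, so
\begin{equation}\label{eq:touch}
 \Sh W_2^2(\rho_t,\nu)\ \ge\ \Sh\int\bigl(|x|^2-2u_t\bigr)\,d\rho_t .
\end{equation}
All our convexity estimates come from~\eqref{eq:touch} with a suitable $\psi$.

To differentiate $u_t$ we smooth the maximum. This device is familiar from entropic transport, and it is used in the stability theory of optimal transport in~\cite{Del,KLM}. For $\tau>0$ let
\[
 u_t^\tau(x)=\tau\log\int_\Omega\exp\Bigl(\frac{x\cdot y-w(y)-t\psi(y)}{\tau}\Bigr)dy .
\]
As $\tau\to0$, these functions are locally bounded and converge pointwise to $u_t(x)$. Let $\E_x$ denote expectation over two independent points $y,y'\in\Omega$, each with density proportional to the integrand; we suppress $t$ and $\tau$ in this notation. Differentiation under the integral gives, for bounded $F$,
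\begin{equation}\label{eq:cov}
 \nabla_x\E_xF(y)=\frac1{2\tau}\E_x\bigl[(F(y)-F(y'))(y-y')\bigr],
\end{equation}
and also
\begin{equation}\label{eq:derivs}
 \nabla u_t^\tau=\E_x\,y,\qquad
 \Delta u_t^\tau=\frac1{2\tau}\E_x|y-y'|^2,\qquad
 \partial_t^2u_t^\tau=\frac1{2\tau}\E_x|\psi(y)-\psi(y')|^2 .
\end{equation}

\begin{lemma}[Total curvature of the potential]\label{lem:total}
For all $t\in\R$ and $\tau,h>0$,
\[
 \int_\Omega\Delta u_t^\tau\,dx\le d\,|\Omega|,\qquad
 \Sh u\ge0,\qquad \int_\Omega\Sh u\,dx\le d\,|\Omega|\,(\Lip\psi)^2 .
\]
\end{lemma}

\begin{proof}
Since $\Omega$ is convex, $\nabla u_t^\tau$ takes values in $\Omega$. At a boundary point $x$ with outer normal $n$ we thus have $\nabla u_t^\tau\cdot n\le x\cdot n$. The divergence theorem gives
\[
 \int_\Omega\Delta u_t^\tau\,dx\le\int_{\partial\Omega}x\cdot n=d\,|\Omega| .
\]
A maximum of affine functions of $t$ is convex, so $\Sh u\ge0$. By~\eqref{eq:derivs}, $\partial_t^2u_t^\tau\le(\Lip\psi)^2\Delta u_t^\tau$. Integrate over $\Omega$, average in $t$, and let $\tau\to0$.
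\end{proof}

\section{Convexity for Signed Signals and Noisy Data}\label{sec:main}

In the ideal case $\varepsilon=0$ and $\nu=\mu$, each $X\in\cX$ is an optimal map, and
\begin{equation}\label{eq:ideal}
 I(X)=W_2^2(X_\#\mu,\mu)=\|X-\id\|_{L^2(\mu)}^2 .
\end{equation}
We measure how much of the curvature of~\eqref{eq:ideal} is lost in general. For a vector field $v$ we write $\|v\|=\max_\Omega(|v|+|Dv|)$, where $|Dv|$ is the operator norm.

\begin{definition}[Loss of curvature]
Let $Y_0,Y_1\in\cX$ and $v=Y_1-Y_0$. The \emph{loss} of $I$ on the segment $[Y_0,Y_1]$ is at most $\kappa$ if
\[
 t\longmapsto I(Y_0+tv)-t^2\bigl(\|v\|_{L^2(\mu)}^2-\kappa\|v\|^2\bigr)
\]
is convex on $[0,1]$.
\end{definition}

\begin{theorem}[Convexity estimates under warping]\label{thm:main}
Let Assumptions~\ref{ass:g} and~\ref{ass:ramp} hold, let $\nu$ be any probability measure on $\Omega$, and let $Y_0,Y_1\in\cX$. The loss of $I$ on $[Y_0,Y_1]$ obeys the following bounds, with $C=C(\Omega,L,M)$.
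\begin{enumerate}[\upshape(i)]
\item If $d=1$, or if $Y_1=a+\alpha Y_0$ for some $a\in\R^d$ and $\alpha>0$, the loss is at most $C\varepsilon$.
\item If $g\in C^2(\R^d)$, the loss is at most
\[
 C\bigl(1+\|D^2g\|_{L^1}^{1/2}\bigr)\bigl(W_2(\mu,\nu)+\sqrt\varepsilon\bigr).
\]
\item Let $\gamma$ be a continuous probability density on $\R^d$ that vanishes outside $K$. For every $\kappa>0$ there is $\delta=\delta(\kappa,\gamma,\Omega,K,L,M)>0$ such that the loss is at most $\kappa$ whenever
\[
 \mu\le M\gamma\qquad\text{and}\qquad W_2(\mu,\gamma)+W_2(\mu,\nu)+\varepsilon\le\delta .
\]
If $g$ is continuous, one may take $\gamma=\mu$.
\end{enumerate}
\end{theorem}

For $\varepsilon=0$, part~(i) is classical: increasing maps of the line and homotheties of $\R^d$ carry optimal couplings to optimal couplings (see~\cite{ALR,Vil}). Its content here is the case $\varepsilon>0$. Parts~(ii) and~(iii) are, to our knowledge, new even for $\varepsilon=0$.

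For the proof we fix an interior point $X=\nabla\Phi$ of the segment and parametrize the segment as $X_t=X+tv$. We write $Z_t=X_t^{-1}$, $Z=Z_0$, and $\rho_t=P_\sigma f_{X_t}$. Let $(u,w)$ be the potentials~\eqref{eq:dual} for $\rho_0$ and $\nu$. Given $\psi$, we follow the perturbed potential~\eqref{eq:ut} along the warp:
\begin{equation}\label{eq:U}
 U_t(z)=u_t(X_t(z))=\max_{y\in\Omega}\,\bigl(X(z)\cdot y-w(y)+t\,\ell_z(y)\bigr),\qquad
 \ell_z(y)=v(z)\cdot y-\psi(y).
\end{equation}
This is convex in $t$, so $\Sh U\ge0$. For a bounded weight $\omega\ge0$ that vanishes outside $K$, define
\[
 \cD(\omega)=\limsup_{h\to0}\int\Sh U(z)\,\omega(z)\,dz .
\]
The functional $\cD$ is monotone, subadditive, and positively homogeneous. The smoothed function $U_t^\tau=u_t^\tau\circ X_t$ satisfies
\begin{equation}\label{eq:Utt}
 \partial_t^2U_t^\tau(z)=\frac1{2\tau}\E_{X_t(z)}|\ell_z(y)-\ell_z(y')|^2 .
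\end{equation}

\subsection{The effect of the normalization}

The first two lemmas reduce the theorem to an upper bound for $\cD(\mu)$.

\begin{lemma}[Signal and background]\label{lem:split}
We have $\rho_t=(X_t)_\#(\mu+e_t)+\bar\rho_t\one_\Omega$, where $e_t$ vanishes outside $K$, $\bar\rho_t$ is constant in space, both are $C^2$ in $t$, and
\[
 |\partial_t^ie_t|+|\partial_t^i\bar\rho_t|\le C\varepsilon\|v\|^i,\qquad i=0,1,2 .
\]
\end{lemma}

\begin{proof}
The Jacobian $j_t=\det DX_t$ lies in $[L^{-d},L^d]$ and satisfies $|\partial_t^ij_t|\le C\|v\|^i$ on $K$. Put
\[
 k(j,z)=j\bigl(\sigma(g(z)/j)-\sigma(0)\bigr)-g^+(z),\qquad k_t(z)=k(j_t(z),z).
\]
Then $\sigma(f_{X_t})\one_\Omega=(X_t)_\#(g^++k_t)+\sigma(0)\one_\Omega$. Where $g=0$ we have $k=0$. Elsewhere, with $r=g(z)/j$,
\[
 k=j\bigl(\sigma(r)-r^+-\sigma(0)\bigr),\qquad
 \partial_jk=\sigma(r)-r\sigma'(r)-\sigma(0),\qquad
 \partial_j^2k=\frac{r^2\sigma''(r)}{j}.
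\]
Since $0\le\sigma(0)\le\varepsilon$, Assumption~\ref{ass:ramp} gives $|\partial_t^ik_t|\le C\varepsilon\|v\|^i$. The total mass is
\[
 N_t=\int_\Omega\sigma(f_{X_t})\,dx=m+\sigma(0)|\Omega|+\int k_t\,dz .
\]
Hence $|\partial_t^i(N_t-m)|\le C\varepsilon\|v\|^i$. Moreover $N_t\ge m-\varepsilon|\Omega|\ge1/(2M)$, because $\int f_{X_t}^+=m$. Since $\mu\le M^2$, the lemma follows with $e_t=(k_t-(N_t-m)\mu)/N_t$ and $\bar\rho_t=\sigma(0)/N_t$.
\end{proof}

In particular $\rho_t$ is weakly continuous in $t$, so $I$ is continuous on the closed segment.

\begin{lemma}[Reduction]\label{lem:reduce}
If $\Lip\psi\le C\|v\|$, then $\cD(\one_K)\le C\|v\|^2$ and
\begin{equation}\label{eq:reduce}
 \liminf_{h\to0}\tfrac12\,\Sh I(X_t)\ \ge\ \|v\|_{L^2(\mu)}^2-C\varepsilon\|v\|^2-\cD(\mu).
\end{equation}
\end{lemma}

\begin{proof}
Take $h$ so small that $X_{\pm h}$ lie on the segment. For $z\in K$ we have $\Lip\ell_z\le C\|v\|$. By~\eqref{eq:Utt} and~\eqref{eq:derivs}, $\partial_t^2U_t^\tau(z)\le C\|v\|^2\Delta u_t^\tau(X_t(z))$. We integrate over $K$, change variables, and use $X_t(K)\subset\Omega$ and Lemma~\ref{lem:total}. After averaging in $t$ and letting $\tau\to0$, this gives the first of the bounds
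\begin{equation}\label{eq:crude}
 \int_K\Sh U\,dz\le C\|v\|^2,\qquad \int_\Omega\Sh u\,dx\le C\|v\|^2 .
\end{equation}
The second is contained in Lemma~\ref{lem:total}.

We now estimate the right side of~\eqref{eq:touch}. By Lemma~\ref{lem:split},
\[
 \int|x|^2d\rho_t=\int|X_t|^2(\mu+e_t)\,dz+\bar\rho_t\int_\Omega|x|^2dx,
\]
and the second derivative of this function is at least $2\|v\|_{L^2(\mu)}^2-C\varepsilon\|v\|^2$. Similarly,
\[
 \int u_t\,d\rho_t=\int U_t\,\mu\,dz+\int U_t\,e_t\,dz+\bar\rho_t\int_\Omega u_t\,dx .
\]
Adding a constant to $\psi$ does not change $\Sh U$, so we may assume $|\psi|\le C\|v\|$. Then $|U_0|\le C$ and $|U_t-U_0|\le C|t|\,\|v\|$ on $K$, and $u_t$ satisfies the same bounds on $\Omega$. We apply the identity
\[
 \Sh(Ue)=e_0\,\Sh U+U_0\,\Sh e+\frac1{h^2}\sum_\pm(U_{\pm h}-U_0)(e_{\pm h}-e_0)
\]
to the second term, and its analogue for $u_t\bar\rho_t$ to the third. Lemma~\ref{lem:split}, the bounds~\eqref{eq:crude}, and the nonnegativity of $\Sh U$ and $\Sh u$ give
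\[
 \Sh\int u_t\,d\rho_t\le\int\Sh U\,\mu\,dz+C\varepsilon\|v\|^2 .
\]
Insert these estimates in~\eqref{eq:touch} and let $h\to0$.
\end{proof}

\subsection{The effect of the data}

Write $v=\nabla\phi$, where $\phi$ is the difference of the potentials of $Y_1$ and $Y_0$. In this subsection we choose $\psi=\phi$, so that $\Lip\psi\le\|v\|$ on $\Omega$. Define, for almost every $z$,
\[
 p(z)=\nabla u(X(z))-z .
\]
This is the amount by which the optimal map fails to undo the warp. On $K$ we have $|p|\le\diam\Omega$.

Formally, $\cD(\omega)$ is controlled by the integral of $|p|^2\omega$ against the Hessian of $u$. That Hessian is only a measure, and it may concentrate where $p$ is large. The next lemma removes it by writing the integrand as a divergence, up to a term of lower order. Integration by parts against the Hessian of a convex function plays a related role in~\cite{DM}.

\begin{lemma}[Curvature from displacement]\label{lem:key}
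If $\omega\ge0$ is Lipschitz on $\R^d$ and vanishes outside $K$, then
\[
 \cD(\omega)\le C\|v\|^2\int\bigl(|p|^2\omega+|p|^3|\nabla\omega|\bigr)\,dz .
\]
\end{lemma}

\begin{proof}
Let $H(\xi)=|\xi|^2\xi$. Expanding both sides shows that
\[
 (H(\xi)-H(\xi'))\cdot(\xi-\xi')=\tfrac12\bigl(|\xi|^2+|\xi'|^2\bigr)|\xi-\xi'|^2+\tfrac12\bigl(|\xi|^2-|\xi'|^2\bigr)^2 .
\]
For $z\in K$ and $y\in\Omega$ we have $|\nabla\ell_z(y)|=|v(z)-v(y)|\le\|v\|\,|y-z|$. Integrating along the segment from $y'$ to $y$, we obtain
\begin{align*}
 |\ell_z(y)-\ell_z(y')|^2&\le\|v\|^2\,|y-y'|^2\Bigl(\frac{|y-z|+|y'-z|}{2}\Bigr)^2\\
 &\le\|v\|^2\bigl(H(y-z)-H(y'-z)\bigr)\cdot(y-y').
\end{align*}
Fix $t$ and $\tau$, and define on $\R^d$
\begin{align*}
 Q(x)&=\frac1{2\tau}\E_x\bigl[\bigl(H(y-Z_t(x))-H(y'-Z_t(x))\bigr)\cdot(y-y')\bigr]\ \ge0,\\
 V(x)&=\E_x\,H(y-Z_t(x)).
\end{align*}
By~\eqref{eq:Utt}, $\partial_t^2U_t^\tau(z)\le\|v\|^2Q(X_t(z))$ for $z\in K$. The field $V$ is $C^1$. We have $DH(\xi)=|\xi|^2\mathrm{Id}+2\xi\otimes\xi$ and $0\le DZ_t\le L\,\mathrm{Id}$. Hence~\eqref{eq:cov} and the chain rule give
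\[
 Q=\dv V+\E_x\tr\bigl(DH(y-Z_t)\,DZ_t\bigr)\le\dv V+(d+2)L\,\E_x|y-Z_t|^2 .
\]
Multiply by the compactly supported Lipschitz function $\omega\circ Z_t$ and integrate by parts. Since $|V|\le\E_x|y-Z_t|^3$,
\[
 \int Q\,\omega(Z_t)\,dx\le C\int\E_x\bigl[|y-Z_t|^2\omega(Z_t)+|y-Z_t|^3|\nabla\omega|(Z_t)\bigr]dx .
\]
Both integrands are nonnegative, and $\det DX_t\in[L^{-d},L^d]$. Returning to the variable $z$, we find
\[
 \int\partial_t^2U_t^\tau\,\omega\,dz\le C\|v\|^2B(t,\tau),\qquad
 B(t,\tau)=\int\E_{X_t(z)}\bigl[|y-z|^2\omega(z)+|y-z|^3|\nabla\omega(z)|\bigr]dz .
\]
Averaging in $t$ and letting $\tau\to0$ yields
\[
 \int\Sh U\,\omega\,dz\le C\|v\|^2\sup_{|t|\le h,\ 0<\tau\le h}B(t,\tau).
\]

For almost every $z$, the continuous function $y\mapsto X(z)\cdot y-w(y)$ has the unique maximizer $z+p(z)$ in $\Omega$, and the perturbation $t\ell_z$ tends to zero uniformly as $t\to0$. For such $z$, the law of $y$ under $\E_{X_t(z)}$ converges to the point mass at $z+p(z)$ as $(t,\tau)\to(0,0)$. By dominated convergence, $B(t,\tau)\to\int(|p|^2\omega+|p|^3|\nabla\omega|)\,dz$.
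\end{proof}

It remains to bound the two integrals in Lemma~\ref{lem:key}. For the first we use the known stability of optimal maps near a bi-Lipschitz one~\cite{Gig,MBNW}, and we include the short argument.

\begin{lemma}[Size of the displacement]\label{lem:stab}
We have $\|p\|_{L^2(\mu)}\le C\bigl(W_2(\mu,\nu)+\sqrt\varepsilon\bigr)$.
\end{lemma}

\begin{proof}
Let $\mu'=Z_\#\rho_0$. The cost $\Phi(y)-\Phi(z)-X(z)\cdot(y-z)$ differs from $-X(z)\cdot y$ by a function of $z$ plus a function of $y$. Among all couplings of $\mu'$ and $\nu$, its integral is therefore minimized by the map $y=z+p(z)$. This cost lies between $|y-z|^2/(2L)$ and $L|y-z|^2/2$, so
\[
 \int|p|^2d\mu'\le L^2\,W_2^2(\mu',\nu).
\]
By Lemma~\ref{lem:split}, $\|\mu'-\mu\|_{TV}\le C\varepsilon$. Both measures are supported in $Z(\Omega)$. This set contains $K$ and has diameter at most $L\diam\Omega$, so $|p|\le C$ on it. Thus $W_2(\mu',\mu)\le C\sqrt\varepsilon$ and $\int|p|^2d\mu\le\int|p|^2d\mu'+C\varepsilon$. The triangle inequality finishes the proof.
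\end{proof}

For the second integral we need to compare $|\nabla g^+|$ with $g^+$. The pointwise inequality $|\nabla g|^2\le2\|D^2g\|_\infty\,g$ of Glaeser~\cite{Gla} requires $g\ge0$ and fails at a transversal zero. The following integrated substitute holds for signed functions.

\begin{lemma}[Zero crossings]\label{lem:zero}
If $g\in C_c^2(\R^d)$ and $0\le\varphi\le1$ is measurable, then for each $k$,
\[
 \int\varphi\,|\partial_kg^+|\,dz\le2\Bigl(\|\partial_k^2g\|_{L^1}\int\varphi\,g^+dz\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
For $A>0$, the function $F=\max\bigl(-g^+,\min(g^+,\partial_kg/A)\bigr)$ is Lipschitz with compact support, so $\int\partial_kF=0$. On the open set $E=\{g>0,\ |\partial_kg|>Ag\}$ we have $\partial_kF=|\partial_kg|$. At each point outside $E$, either $F=0$ or $F=\partial_kg/A$. Two Lipschitz functions have the same derivatives almost everywhere on the set where they agree, so $|\partial_kF|\le|\partial_k^2g|/A$ almost everywhere outside $E$. It follows that $\int_E|\partial_kg|\le\|\partial_k^2g\|_{L^1}/A$. Outside $E$ we have $|\partial_kg^+|\le Ag^+$ almost everywhere. Therefore
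\[
 \int\varphi\,|\partial_kg^+|\,dz\le\frac1A\|\partial_k^2g\|_{L^1}+A\int\varphi\,g^+dz ,
\]
and we take the infimum over $A$.
\end{proof}

\subsection{Proof of the theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that at every interior point $X$ of the segment we find $\psi$ with $\Lip\psi\le C\|v\|$ and $\cD(\mu)\le\kappa_0\|v\|^2$. Then~\eqref{eq:reduce} and Schwarz's criterion show that the loss is at most $\kappa_0+C\varepsilon$.

\smallskip
(i) We choose $\psi$ so that $U_t(z)$ is affine in $t$ on a neighborhood of $0$ that is independent of $z\in K$. Then $\cD(\mu)=0$.

Let $d=1$. For almost every $y\in\Omega$, let $z(y)$ be the point of $\Omega$ nearest to $Z(w'(y))$, and define $\psi$ by $\psi'(y)=v(z(y))$. Then $\Lip\psi\le\|v\|$. For $z\in K$ and almost every $y$,
\[
 |\ell_z'(y)|=|v(z)-v(z(y))|\le\|v\|\,|z-Z(w'(y))|\le L\|v\|\,|X(z)-w'(y)| .
\]
Let $y^*$ maximize the concave function $X(z)y-w(y)$ on $\Omega$. Its derivative $X(z)-w'(y)$ is nonnegative to the left of $y^*$ and nonpositive to the right. If $|t|L\|v\|\le1$, the same is true of $X(z)-w'(y)+t\ell_z'(y)$. So $y^*$ attains the maximum in~\eqref{eq:U} for all these $t$, and $U_t(z)$ is affine in $t$.

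Now let $Y_1=a+\alpha Y_0$ in any dimension. Then $v=a'+\alpha'X$ for some $a'\in\R^d$ and $\alpha'\in\R$. From $Dv=\alpha'DX$ we get $|\alpha'|\le L\|v\|$, and evaluation at a point of $K$ gives $|a'|\le C\|v\|$. Take $\psi(y)=a'\cdot y+\alpha'w(y)$. Then $\ell_z(y)=\alpha'(X(z)\cdot y-w(y))$, so $U_t=(1+t\alpha')U_0$ whenever $|t\alpha'|\le1$.

\smallskip
(ii) Take $\psi=\phi$. Apply Lemma~\ref{lem:key} with $\omega=\mu=g^+/m$, and Lemma~\ref{lem:zero} with $\varphi=\one_K|p|^2/(\diam\Omega)^2$. Since $|p|\le\diam\Omega$ on $K$, we obtain
\[
 \cD(\mu)\le C\|v\|^2\bigl(1+\|D^2g\|_{L^1}^{1/2}\bigr)\|p\|_{L^2(\mu)} .
\]
The claim follows from Lemma~\ref{lem:stab} and $\varepsilon\le C\sqrt\varepsilon$.

\smallskip
(iii) Again take $\psi=\phi$, and let $\kappa'>0$. Mollifying $(\gamma-\kappa'/2)^+$ at a small scale gives a smooth $\omega\ge0$ with compact support in $\{\gamma>0\}$ and $\gamma\le\omega+\kappa'\one_K$. There is then $C_1=C_1(\gamma,\kappa')$ with $\omega+|\nabla\omega|\le C_1\gamma$. By Lemmas~\ref{lem:reduce} and~\ref{lem:key},
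\[
 \cD(\mu)\le M\cD(\omega)+M\kappa'\,\cD(\one_K)\le C\|v\|^2\Bigl(C_1\int|p|^2\gamma\,dz+\kappa'\Bigr).
\]
Fix $\kappa'$ with $C\kappa'\le\kappa/2$. It remains to show that $\int|p|^2\gamma\,dz\to0$ as $\delta\to0$, uniformly over all admissible $g$, $\sigma$, $\nu$, and $X$.

Consider a sequence of such data with $\delta_n\to0$. By the Arzel\`a--Ascoli theorem we may pass to a subsequence along which the warps $X^{(n)}$ converge locally uniformly to a map $X^\infty$ and the potentials $w_n$ converge uniformly on $\Omega$ to a function $w_\infty$. The map $X^\infty$ is bi-Lipschitz and is the gradient of a convex function. The potentials $u_n$ converge uniformly to the function $u_\infty$ associated with $w_\infty$ by~\eqref{eq:dual}. The measures $\mu_n$ and $\nu_n$ converge weakly to $\gamma$. By Lemma~\ref{lem:split}, the normalized synthetic signals converge weakly to $X^\infty_\#\gamma$. Passing to the limit in~\eqref{eq:dual} and using the optimality of $X^\infty$, we get
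\[
 \int\bigl(u_\infty(X^\infty(z))+w_\infty(z)\bigr)\gamma\,dz=\cC(X^\infty_\#\gamma,\gamma)=\int X^\infty(z)\cdot z\,\gamma\,dz .
\]
Hence, for $\gamma$-almost every $z$, the point $y=z$ maximizes $X^\infty(z)\cdot y-w_\infty(y)$. The maximizer is unique for almost every $z$, because the preimage of a null set under $X^\infty$ is null. The points $z+p_n(z)$ maximize the uniformly convergent functions $X^{(n)}(z)\cdot y-w_n(y)$. Thus $p_n\to0$ $\gamma$-almost everywhere, and $\int|p_n|^2\gamma\,dz\to0$ by dominated convergence. Every sequence has such a subsequence, which proves the uniform convergence.
\end{proof}

\subsection{Finitely many parameters}

Let $v_1,\dots,v_n$ be $C^1$ vector fields that are linearly independent in $L^2(\mu)$. Let $\cK\subset\R^n$ be a compact convex set containing $0$ such that
\begin{equation}\label{eq:family}
 X_\Theta=\id+\sum_{i=1}^n\Theta_iv_i\in\cX\qquad\text{for all }\Theta\in\cK .
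\end{equation}
Let $R<\infty$ be the largest value of $\|v\|/\|v\|_{L^2(\mu)}$ over nonzero $v$ in the span of the $v_i$.

\begin{corollary}[Strong convexity]\label{cor:finite}
Let Assumptions~\ref{ass:g} and~\ref{ass:ramp} hold. Suppose that either
\begin{enumerate}[\upshape(a)]
\item $d=1$, $\nu$ is arbitrary, and $\varepsilon\le1/(2CR^2)$ with $C$ from Theorem~\ref{thm:main}, or
\item $g$ is continuous and $W_2(\mu,\nu)+\varepsilon\le\delta$, for a suitable $\delta=\delta(g,R,\Omega,K,L,M)>0$.
\end{enumerate}
Then $I(X_\Theta)-\frac12\|X_\Theta-\id\|_{L^2(\mu)}^2$ is convex on $\cK$. In particular, $I(X_\Theta)$ is strongly convex and has exactly one local minimizer $\hat\Theta$ in $\cK$. This minimizer satisfies
\[
 \|X_{\hat\Theta}-\id\|_{L^2(\mu)}\le2W_2(\mu,\nu)+C\sqrt\varepsilon .
\]
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}(i), or by Theorem~\ref{thm:main}(iii) with $\gamma=\mu$, the loss is at most $1/(2R^2)$ on every segment of the family. This gives the convexity. By~\eqref{eq:ideal}, Lemma~\ref{lem:split}, and the triangle inequality,
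\[
 \bigl|I(X)^{1/2}-\|X-\id\|_{L^2(\mu)}\bigr|\le W_2(\mu,\nu)+C\sqrt\varepsilon\qquad(X\in\cX).
\]
The last assertion now follows from $I(X_{\hat\Theta})\le I(\id)$.
\end{proof}

\begin{remark}[Independence of the frequency]
For the family~\eqref{eq:EY} we have $R\le C$. Indeed, the bound $\mu\le M^2$ keeps the variance of each coordinate away from zero. The threshold in~(a) then depends only on $\Omega$, $L$, and $M$, however fast $g$ oscillates.

In higher dimensions, consider $g=\gamma\cos(k\cdot z)$ with a fixed envelope $\gamma$ as in Theorem~\ref{thm:main}(iii). As $|k|\to\infty$, $g^+$ converges weakly to $\gamma/\pi$. Hence $W_2(\mu,\gamma)\to0$, and $\mu\le4\gamma$ for large $|k|$. Theorem~\ref{thm:main}(iii), with $M=\max(4,\|\gamma\|_\infty)$, shows that for the family~\eqref{eq:EY} a single $\delta$ in~(b) serves all large $|k|$. The admissible noise level in $W_2$ does not shrink with the wavelength.
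\end{remark}

\begin{remark}[Several traces and arrivals]
The trace-by-trace misfit of~\cite{YESH} is a sum of one-dimensional misfits, so case~(a) applies to it term by term. Within one trace, the fields $v_i$ may shift and stretch separated arrivals independently, as long as~\eqref{eq:family} holds.
\end{remark}

\section{Data Normalization}

We now turn to the scalings used in practice. We first apply the preceding results to softplus. We then consider translations, for which any positive scaling can be treated with explicit constants.

\subsection{The softplus scaling}

\begin{corollary}[Convexity with softplus]\label{cor:softplus}
Let $g$ satisfy Assumption~\ref{ass:g}, let $X_\Theta$ be as in~\eqref{eq:family}, and let $\sigma$ be given by~\eqref{eq:softplus} with $c\ge0$ fixed. There are $b^*,\delta^*>0$ such that, for all $b\ge b^*$,
\[
 \Theta\longmapsto W_2^2\bigl(P_\sigma f_{X_\Theta},P_\sigma g_{\mathrm{obs}}\bigr)
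\]
is strongly convex on $\cK$ in each of the following cases:
\begin{enumerate}[\upshape(a)]
\item $d=1$ and $g_{\mathrm{obs}}\in L^1(\Omega)$ is arbitrary;
\item $g$ is continuous and $\|g_{\mathrm{obs}}-g\|_{L^1(\Omega)}\le\delta^*$.
\end{enumerate}
\end{corollary}

\begin{proof}
We check Assumption~\ref{ass:ramp} with $\varepsilon=(\log2+c)/b$ and $b$ large. Put $x=br$. First, $0\le\log(1+e^x)-x^+\le\log2$. Second, the function $\log(1+e^x)-xe^x/(1+e^x)$ increases for $x<0$, decreases for $x>0$, and tends to $0$ at $\pm\infty$. It therefore lies in $[0,\log2]$. Third, since $\cosh y\ge1+y^2/2\ge\sqrt2\,|y|$,
\[
 b\,r^2\sigma''(r)=\Bigl(\frac{x/2}{\cosh(x/2)}\Bigr)^2\le\frac12<\log2 .
\]
Case~(a) now follows from Corollary~\ref{cor:finite}(a). Since $\sigma$ is $1$-Lipschitz,
\[
 \|\sigma(g_{\mathrm{obs}})-g^+\|_{L^1(\Omega)}\le\|g_{\mathrm{obs}}-g\|_{L^1(\Omega)}+\varepsilon|\Omega| .
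\]
In case~(b) this gives $\|P_\sigma g_{\mathrm{obs}}-\mu\|_{L^1}\le2M(\delta^*+\varepsilon|\Omega|)$. So $W_2(\mu,P_\sigma g_{\mathrm{obs}})$ is as small as we wish for small $\delta^*$ and large $b^*$, and Corollary~\ref{cor:finite}(b) applies.
\end{proof}

\subsection{The background mass: a sharp threshold}

In this subsection $g$ is continuous with compact support $K\subset\Omega$, and $\sigma$ is any continuous function such that $\sigma(g)>0$ on $\R^d$. Assumptions~\ref{ass:g} and~\ref{ass:ramp} are not imposed. We suppose that the convex set of shifts $\Sigma=\{s:K+s\subset\Omega\}$ has nonempty interior, and write
\[
 \rho_s=P_\sigma\bigl(g(\cdot-s)\bigr),\qquad I(s)=W_2^2(\rho_s,\nu),\qquad s\in\Sigma .
\]
The mass $N=\int_\Omega\sigma(g(x-s))\,dx$ does not depend on $s$. We define the \emph{background fraction} and the \emph{contrast} by
\[
 \beta=\frac{\sigma(0)|\Omega|}{N}>0,\qquad \eta=1-\frac{\sigma(0)}{\max_{\R^d}\sigma(g)}\in[0,1).
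\]

\begin{theorem}[Convexity in translation for all data]\label{thm:shift}
Let $\kappa_*=1-\beta-d\beta\eta$.
\begin{enumerate}[\upshape(i)]
\item For every probability measure $\nu$ on $\Omega$, the function $I(s)-\kappa_*|s|^2$ is convex on $\Sigma$. In particular, $I$ is strongly convex if $\beta\le1/(d+1)$.
\item If $d=1$, then for each interior point $s$ of $\Sigma$ there is $\nu$ with $I''(s)=2\kappa_*$. Thus $I$ is convex for every $\nu$ if and only if $\beta(1+\eta)\le1$.
\item Let $\Omega$ be the standard simplex in $\R^d$, let $\sigma$ be any softplus scaling, and let $1/(d+1)<\beta<1$. There are a smooth $g$ with background fraction $\beta$ and a probability measure $\nu$ on $\Omega$ for which $I$ is not convex.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $\rho_s=\bar\rho\,\one_\Omega+q(\cdot-s)$, where $\bar\rho=\beta/|\Omega|$ and $q=(\sigma(g)-\sigma(0))/N$. The function $q$ vanishes outside $K$ and has integral $1-\beta$. So $\int|x|^2d\rho_s$ is a quadratic polynomial in $s$ with Hessian $2(1-\beta)\mathrm{Id}$. With $q_*=\max q\ge0$ we have $\eta=q_*/(\bar\rho+q_*)$.

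\smallskip
(i) Let $s\pm he\in\Sigma$ with $|e|=1$, and let $(u,w)$ be the potentials for $\rho_s$ and $\nu$. Lemma~\ref{lem:total} with $\psi(y)=e\cdot y$ shows that, for all $a\in\R$,
\begin{equation}\label{eq:shiftbound}
 \int_\Omega\bigl(u(x+ae)+u(x-ae)-2u(x)\bigr)dx\le d\,|\Omega|\,a^2,
\end{equation}
with a nonnegative integrand. Now take $\psi(y)=\eta\,e\cdot y$ in~\eqref{eq:ut}, so that $u_t(x)=u(x-\eta te)$. Then
\[
 \int u_t\,d\rho_{s+te}=\bar\rho\int_\Omega u(x-\eta te)\,dx+\int_\Omega u\bigl(x+(1-\eta)te\bigr)\,q(x-s)\,dx .
\]
Using~\eqref{eq:shiftbound}, $q\le q_*$, and $q_*(1-\eta)=\bar\rho\eta$, we find
\[
 \Sh\int u_t\,d\rho_{s+te}\le d\,|\Omega|\bigl(\bar\rho\eta^2+q_*(1-\eta)^2\bigr)=d\beta\eta .
\]
By~\eqref{eq:touch}, $\Sh I(s+te)\ge2\kappa_*$. Since $I$ is continuous, the first claim follows. If $\beta\le1/(d+1)$, then $\kappa_*>0$ because $\eta<1$.

\smallskip
For (ii) and (iii), let $\Omega=\{x:x_k\ge0,\ \sum_kx_k\le1\}$. When $d=1$, any interval is reduced to this case by an affine change of variables, which preserves $\beta$, $\eta$, and $I''$. Fix an interior point $s$ of $\Sigma$ and a number $a_0\in(0,1)$. Let $\nu$ put the mass $\alpha=\rho_s(\{x_1>a_0\})$ at the vertex $e_1$ and the remaining mass at the origin. An optimal plan sends to $e_1$ the mass $\alpha$ with the largest values of $x_1$. Hence
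\[
 \cC(\rho_{s+te_1},\nu)=\min_aF(a,t),\qquad F(a,t)=\alpha a+\int(x_1-a)^+d\rho_{s+te_1}.
\]
The first marginal of the background is $A(a)=d\beta(1-a)^{d-1}$. Let $q_1$ be the first marginal of $q(\cdot-s)$. The function $F$ is convex in $a$ and is $C^2$ near $(a_0,0)$. At that point
\[
 F_a=0,\qquad F_{aa}=A(a_0)+q_1(a_0)>0,\qquad F_{at}=-q_1(a_0),\qquad F_{tt}=q_1(a_0).
\]
By the implicit function theorem, the minimum is $C^2$ near $t=0$ with second derivative $F_{tt}-F_{at}^2/F_{aa}$. Therefore
\begin{equation}\label{eq:twopoint}
 \frac12\frac{d^2}{dt^2}\Big|_{t=0}I(s+te_1)=1-\beta-\frac{A(a_0)\,q_1(a_0)}{A(a_0)+q_1(a_0)} .
\end{equation}

(ii) Here $A=\beta=\bar\rho$. Since $K+s\subset(0,1)$, we can choose $a_0\in(0,1)$ with $q_1(a_0)=q_*$. The right side of~\eqref{eq:twopoint} is then $1-\beta-\beta\eta$.

(iii) Let $g\ge0$ be a smooth bump supported in the interior of $\Omega\cap\{x_1\le r\}$. As its amplitude increases from $0$ to $\infty$, the background fraction decreases continuously from $1$ to $0$, so we can make it equal to $\beta$. Take $s=0$. Since $q_1$ is supported in $(0,r)$ and has integral $1-\beta$, there is $a_0\in(0,r)$ with $q_1(a_0)\ge(1-\beta)/r$. As $r\to0$, the right side of~\eqref{eq:twopoint} tends to $1-(d+1)\beta<0$.
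\end{proof}

\begin{remark}[Choice of the hyperparameter]
The condition $\beta\le1/(d+1)$ can be checked on the synthetic signal alone. It holds for softplus and for the exponential scaling, respectively, if
\[
 b\int g^+dx\ge(d+1)(\log2+c)\,|\Omega|
 \qquad\text{and}\qquad
 \frac1{|\Omega|}\int_\Omega e^{bg}\,dx\ge d+1 .
\]
For the linear scaling of a nonzero trace of mean zero, we have $\beta=1$ and $\eta>0$. By part~(ii), no value of $b$ then gives convexity for all data. Finally, if $\nu$ is a point mass, then $D^2I=2(1-\beta)\mathrm{Id}$. For softplus, $\beta$ is comparable to $\varepsilon$, so the order $\varepsilon$ in Theorem~\ref{thm:main}(i) cannot be improved.
\end{remark}

\begin{remark}[The Hessians need not converge]\label{rem:blowup}
Let $d=1$, let $0$ be interior to $\Sigma$, and take noise-free data $\nu=\rho_0$. The quantile function $Q_s$ of $\rho_s$ has the bounded derivative $\partial_sQ_s=q(Q_s-s)/\rho_s(Q_s)$. Since $I(s)=\int_0^1|Q_s-Q_0|^2$,
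\[
 \lim_{s\to0}\frac{I(s)}{s^2}=\int_\Omega\frac{q^2}{\rho_0}\,dx=\frac1N\int_\Omega\frac{(\sigma(g)-\sigma(0))^2}{\sigma(g)}\,dx .
\]
Suppose that $g$ takes both signs and that $\sigma$ is softplus with $c=0$. For some $a>0$ the set $\{g\le-a\}$ has positive measure. On this set $\sigma(g)\le e^{-ab}/b$, whereas $\sigma(0)=(\log2)/b$. The limit above is therefore at least a constant times $e^{ab}/b$ for large $b$, although $I(s)\to s^2$ uniformly as $b\to\infty$. So the lower bounds of Theorem~\ref{thm:main} have no matching upper bounds, and Corollary~\ref{cor:softplus} cannot be obtained from convergence of Hessians.
\end{remark}

\section{Examples}

We show that the restrictions in Theorem~\ref{thm:main}(ii) and~(iii) are needed already for the family~\eqref{eq:EY}. That $W_2^2$ can fail to be convex along geodesics in the plane is well known~\cite[Example~9.1.5]{AGS}. Our interest is in what happens as $\nu\to\mu$.

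Throughout this section $d=2$, $\sigma(r)=r^+$, and $\Omega$ is a sufficiently large disc centered at the origin. For small $|t|$ we use the warps
\[
 X_t=\id+tv,\qquad v(z)=B(z-z_0),\qquad B=\diag(1,-1).
\]
The noise collapses the mass in a disc to its center:
\[
 \nu_a=(T_a)_\#\mu,\qquad T_a(z)=z\,\one_{\{|z|>a\}} .
\]
The map $T_a$ is the gradient of the convex function $\frac12(|z|^2-a^2)^+$. It is therefore optimal, and $W_2^2(\mu,\nu_a)=\int_{|z|\le a}|z|^2d\mu$.

\begin{proposition}[Sharpness]\label{prop:sharp}
For suitable $z_0$, the following statements hold.
\begin{enumerate}[\upshape(i)]
\item There are $g\in C_c^\infty(\R^2)$, $c_1>0$, and measures $\nu\ne\mu$ arbitrarily close to $\mu$ in $W_2$, for which every upper bound for the loss on a segment $[X_{-h},X_h]$ is at least $c_1W_2(\mu,\nu)$.
\item There are a bounded, compactly supported probability density $g$ and measures $\nu$ arbitrarily close to $g$ in $W_2$, for which $t\mapsto I(X_t)$ is not convex.
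\item There are probability densities $g,\nu\in C_c^\infty(\R^2)$ for which $t\mapsto I(X_t)$ is not convex.
\end{enumerate}
\end{proposition}

\begin{proof}
We bound the curvature from above by constructing competing couplings. Let $\zeta$ be smooth, with compact support in an open set on which $\mu$ is smooth and positive. The field $\xi=(-\partial_2\zeta,\partial_1\zeta)/\mu$ satisfies $\dv(\mu\xi)=0$, so its flow $\Psi_t$ preserves $\mu$. Hence $(X_t\circ\Psi_t,T_a)_\#\mu$ couples $(X_t)_\#\mu$ with $\nu_a$, and
\[
 \cC\bigl((X_t)_\#\mu,\nu_a\bigr)\ge G(t):=\int_{|z|>a}X_t(\Psi_t(z))\cdot z\,d\mu,
\]
with equality at $t=0$. By~\eqref{eq:corr},
\begin{equation}\label{eq:upper}
 \limsup_{h\to0}\tfrac12\,\Sh I(X_t)\le\|v\|_{L^2(\mu)}^2-G''(0).
\end{equation}
The second derivative of the integrand of $G$ at $t=0$ is
\[
 \bigl((\xi\cdot\nabla)\xi+2B\xi\bigr)\cdot z=\xi\cdot\nabla\bigl(\xi\cdot z+z\cdot Bz\bigr)-|\xi|^2 .
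\]
In polar coordinates $(r,\theta)$ we have $\mu\,\xi\cdot z=-\partial_\theta\zeta$ and $z\cdot Bz=r^2\cos2\theta$. The divergence theorem on $\{r>a\}$, followed by an integration by parts in $\theta$, gives
\begin{equation}\label{eq:G}
 G''(0)=\int_0^{2\pi}\Bigl(2a^2\zeta\sin2\theta-\frac{(\partial_\theta\zeta)^2}{\mu}\Bigr)\Big|_{r=a}d\theta-\int_{r>a}\frac{|\nabla\zeta|^2}{\mu}\,dz .
\end{equation}

\smallskip
(i) Let $g\in C_c^\infty$ be radial, with $g\le0$ for $r\le1$ and $g=r-1$ for $1\le r\le2$. Take $z_0=0$ and $a=1+\delta$ with $0<\delta<1/4$. Then $0<W_2(\mu,\nu_a)=O(\delta)$. Choose $\chi\in C_c^\infty(1,2)$ equal to $1$ on $[a,3/2]$ and independent of $\delta$ on $[3/2,2]$, and put
\[
 \zeta=\frac{\delta}{4m}\,\chi(r)\sin2\theta .
\]
Since $\mu=(r-1)/m$ on the support of $\zeta$, formula~\eqref{eq:G} gives
\[
 G''(0)=\frac{\pi a^2\delta}{2m}-\frac{\pi\delta}{4m}-O\Bigl(\delta^2\log\frac1\delta\Bigr)\ge\frac{\pi\delta}{8m}
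\]
for small $\delta$. If the loss is at most $\kappa$, then~\eqref{eq:upper} forces $\kappa\|v\|^2\ge G''(0)$. This proves~(i).

\smallskip
(ii) For $r_0\ge2$, let $g=\mu$ be the uniform density on the sector
\[
 \{r_0<r<r_0+1,\ |\theta-\pi/4|<1/r_0\},
\]
and let $z_0$ be a point of it. The sector has area at most $3$ and diameter at most $4$, and $\sin2\theta\ge1/2$ on it. In particular, $\|v\|_{L^2(\mu)}^2\le16$. Fix $0\le\chi_0\in C_c^\infty(-1,1)$ with
\[
 c_0:=\int\bigl(\chi_0-3(\chi_0')^2\bigr)>0;
\]
a small multiple of any nonzero nonnegative bump has this property. For $r_0<a<r_0+1/2$, choose $\chi\in C_c^\infty(0,1)$ equal to $1$ on $[a-r_0,1/2]$, with a fixed profile on $[1/2,1]$. Put
\[
 \zeta=\chi(r-r_0)\,\chi_0\bigl(r_0(\theta-\pi/4)\bigr).
\]
The first integral in~\eqref{eq:G} is at least $c_0r_0$. On $\{r>a\}$ the gradient of $\zeta$ is bounded independently of $r_0$ and $a$, and hence so is the second integral. We can therefore fix $r_0$ so that $G''(0)>16$ for all these $a$. By~\eqref{eq:upper}, $I(X_t)$ is not convex near $t=0$. On the other hand, $W_2(\mu,\nu_a)\to0$ as $a\downarrow r_0$.

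\smallskip
(iii) In~(ii) we have $I(X_h)+I(X_{-h})<2I(X_0)$ for some $a$ and $h$. The three values depend continuously on $(\mu,\nu)$ in $W_2$, so the inequality persists when both measures are mollified at a small scale.
\end{proof}

\section{Conclusion}

The convexity of the Wasserstein misfit does not depend on knowing the optimal map. For scalings close to the positive part, it extends from translations and dilations of a probability density to finite-dimensional affine families of gradient warps of a signed waveform. The tolerance to noise depends on the dimension. A trace-by-trace misfit stays strongly convex whatever is recorded, although the data of course move its minimizer. A multidimensional misfit stays strongly convex for continuous waveforms and small noise, and in the plane neither condition can be removed. For translations, keeping the background fraction at or below $1/(d+1)$ is an explicit rule for choosing the normalization.

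Some questions remain open. We do not know whether the term $\sqrt\varepsilon$ in Theorem~\ref{thm:main}(ii) is optimal. The threshold in Theorem~\ref{thm:main}(iii) comes from compactness and is not explicit. The exponential scaling does not satisfy Assumption~\ref{ass:ramp}, and we have treated it only for translations.

\end{document}
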